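# EXACT RANDOM SUBSPACE DESCENT WITH FINITELY MANY PARTICLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random subspace descent moves a distribution toward a target by transport maps built from a few random ridge functions. At the population level these subspaces cannot capture a fixed fraction of the dissipation, and general rates require hypotheses on the trajectory. We show that this obstruction disappears for $N$ particles when the ridge map is sampled instead of fitted. The resulting schemes preserve the law of $N$ independent target samples exactly. For every target with bounded Hessian and a Poincaré inequality, with condition number $\kappa$, we prove that $m$ random directions in dimension $d\ge\max(3,\log N)$ capture a fraction at least of order $m/(\kappa Nd\log N)$ of the dissipation. No convexity is needed, and the rate is optimal up to logarithms. One explicit Fourier ridge per step attains it for $m=1$. As an application, iterative distribution transfer with fresh Gaussian batches turns any point cloud into an independent Gaussian sample, in total variation, after polynomially many steps.

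## 1 INTRODUCTION

Ridge maps are among the cheapest ways to transport a probability measure. They act on a few one-dimensional projections, and composing many of them gives an invertible flow. Anonymous (2027) builds such flows by projecting a descent direction onto a random span of ridge potentials. For Laplacian Adjusted Wasserstein Gradient Descent (LAWGD; Chewi et al., 2020), the full dissipation is the $\chi^2$ divergence. The part captured in expectation is a quadratic form in an *average projector*.

In Euclidean space the average projector is $(m/d)I$, which immediately gives a rate. For probability flows it has finite trace on an infinite-dimensional space, so it has no positive lower bound. The rates of Anonymous (2027) therefore assume capture bounds along the trajectory, together with a descent lemma that is open for LAWGD. That work also leaves particle error uncontrolled, and its LAWGD Gram matrix needs target samples. The underlying question remains: how many random ridge maps does it take to turn a set of particles into a sample from a general target?

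We answer this by changing the step and measuring progress on the joint law of the particles. Each step still applies one monotone ridge map to all particles. The map is drawn so that $\Pi=\pi^{\otimes N}$ is invariant. Descent is then automatic, there is no particle bias, and no target samples are needed. Our main theorem is that the average projector of this scheme has a spectral gap. For log-concave targets and $d\ge\max(3,\log N)$,

$$\frac{m}{C\kappa Nd\log N}\ \le\ \mathrm{gap}\ \le\ \frac{Cm\log N}{Nd}.$$

Up to logarithms, this is the rate of Euclidean subspace descent in $\mathbb R^{Nd}$.

**Contributions.** We prove the lower bound for all smooth Poincaré targets, with polynomial dependence on $N$ in every dimension $d\ge3$ (Theorem 4.2). It also holds for an explicit algorithm with one Fourier ridge per step. Under a log-Sobolev inequality, we obtain a cold-start bound that is nearly linear in $d$ (Theorem 4.3). We show that the factor $N$ is unavoidable for exact reversible schemes of this kind (Theorem 4.4). Finally, we obtain a finite-sample rate for iterative distribution transfer from arbitrary data (Corollary 4.5).

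**Related work.** Finite-particle bounds for Stein variational gradient descent (SVGD) and its regularization control time averages, up to an error that vanishes only as $N\to\infty$ (Banerjee et al., 2025; He et al., 2026). Adding independent Brownian noise to each particle gives exponential convergence, again up to such an error (Banerjee & Kim, 2026). Stochastic and Metropolis-adjusted SVGD preserve $\Pi$ and are ergodic (Gallego & Ríos Insua, 2018; Duncan et al., 2023; Sprungk et al., 2023), but we know of no rate for them that is explicit in $N$ and $d$. To our knowledge, Theorem 4.2 is the first such rate for an exact sampler that moves all particles by a common ridge map.

For sliced methods, population convergence to a Gaussian target is known (Pitié et al., 2007; Cozzi & Santambrogio, 2025). Explicit iteration rates are known when the source is also Gaussian (Draxler et al., 2023; Thurin et al., 2026). Hess-Childs et al. (2026) prove qualitative convergence of a sliced KL flow. They also observe that ridge fields represent every velocity of a discrete measure. Our proof needs such a representation with control of its derivatives in the particle positions.

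Sampling a transformation from a group is due to Liu & Sabatti (2000). With one particle, our first algorithm is hit-and-run, for which Ascolani et al. (2024) prove the rate $m/(\kappa d)$ under strong convexity. Bounding an average of projections through a stable decomposition is standard in subspace correction (Xu, 1992). We recall a related duality argument for single-particle hit-and-run by Kook & Vempala (2026). The new difficulty here is that the particles cannot move independently.

## 2 BACKGROUND

### 2.1 Subspace descent for LAWGD

Let $\pi\propto e^{-V}$ on $\mathbb R^d$. A ridge potential $\varphi_j(x)=h_j(\theta_j^\top x)$ has the Stein feature $q_j=-\Delta\varphi_j+\nabla V\cdot\nabla\varphi_j$. At a law $\mu$, the scheme of Anonymous (2027) solves

$$Ga=b,\qquad G_{ij}=\mathbb E_\pi[q_iq_j],\qquad b_j=\mathbb E_\mu[q_j],\tag{1}$$

and moves along $-\sum_ja_j\nabla\varphi_j$. The captured dissipation is the squared norm of the projection of $d\mu/d\pi-1$ onto the span of the $q_j$ in $L^2(\pi)$.

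### 2.2 Configuration space

Write $\mathbf x=(x_1,\dots,x_N)$ and $\mathbf V(\mathbf x)=\sum_rV(x_r)$. Let $\ell(\mathbf x)=\min_{r<s}|x_r-x_s|$ and $\Omega=\{\ell>0\}$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2(\Pi)$. The adjoint of the gradient and the Langevin operator are

$$\delta W=\nabla\mathbf V\cdot W-\operatorname{div}W,\qquad \mathcal L=\delta\nabla .$$

A map on $\mathbb R^d$ acts on configurations particle by particle. Likewise, a field $v$ on $\mathbb R^d$ lifts to $\mathbf v(\mathbf x)=(v(x_r))_r$. For a joint law $\rho$ with density error $f=d\rho/d\Pi-1$, the full LAWGD dissipation is $\chi^2(\rho\|\Pi)=\|f\|^2$. The letter $C$ denotes universal constants.

## 3 EXACT RANDOM SUBSPACE UPDATES

Section 3.1 allows arbitrary monotone profiles along $m$ directions. Section 3.2 uses a single Fourier profile and is fully explicit.

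### 3.1 Free profiles

Let $\Theta=[\theta_1,\dots,\theta_m]$ be an orthonormal frame, $1\le m\le d$. Consider the maps

$$x\mapsto x+\sum_{j=1}^m\big(g_j(\theta_j^\top x)-\theta_j^\top x\big)\theta_j,\tag{2}$$

where each $g_j$ is an increasing bijection of $\mathbb R$. Their displacements are gradients of sums of ridge potentials. They preserve each particle's component orthogonal to $\Theta$, and the order of the particles along each $\theta_j$. We call the set of configurations sharing these data a *fiber*. In the absence of ties, any two configurations in a fiber are related by a map (2), by interpolation.

> **Algorithm 1** (one step, free profiles)
> 1. Draw a uniformly random orthonormal frame $\Theta$.
> 2. Draw the new configuration from $\Pi$ conditioned on the current fiber.

For $\pi=\mathcal N(0,I_d)$, the second line is a sort. Along each $\theta_j$, replace the $i$-th smallest projection by the $i$-th smallest of $N$ fresh standard Gaussians. This is iterative distribution transfer (Pitié et al., 2007) with a fresh target batch at each step. For other targets we treat the conditional draw as an oracle.

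Let $P_\Theta$ be conditional expectation given the fiber. Given $\Theta$, the step replaces the density error $f$ by $P_\Theta f$, so

$$\underbrace{\|f\|^2}_{\chi^2\text{ before}}=\underbrace{\|(I-P_\Theta)f\|^2}_{\text{captured}}+\underbrace{\|P_\Theta f\|^2}_{\chi^2\text{ after}}.\tag{3}$$

Thus the descent lemma is an identity, and the average projector is $\mathbb E[I-P_\Theta]$.

### 3.2 One Fourier ridge

Suppose $|\nabla^2V|_{\rm op}\le L$. Given $\omega>0$, $\xi\in\mathbb R^d\setminus\{0\}$ and a phase $\beta$, set

$$\varphi(x)=\omega^{-1}\cos(\omega\xi^\top x+\beta),\qquad v(x)=-\nabla\varphi(x)=\xi\sin(\omega\xi^\top x+\beta).\tag{4}$$

The flow $\Phi^a$ of $v$ is explicit. It moves $x$ along $\xi$ and multiplies $\tan\frac12(\omega\xi^\top x+\beta)$ by $e^{a\omega|\xi|^2}$. Define

$$\widehat F(a)=\frac1N\sum_r\big[V(\Phi^ax_r)-V(x_r)-\log\det\nabla\Phi^a(x_r)\big].$$

For a fixed ridge and particles with law $\mu$, the mean of $\widehat F(a)$ is the change in $\mathsf{KL}(\mu\|\pi)$ under $\Phi^a$. The mean of $-\widehat F'(0)$ is $b$, and at $\mu=\pi$ the mean of $\widehat F''(0)$ is $G$. So (1) minimizes a quadratic model of $\widehat F$. We instead take a Metropolis step for the weight $e^{-N\widehat F(a)}$, with scale $\tau$ given by

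$$\tau(\mathbf x)^{-2}=N|\xi|^2\big(2L+\omega^2|\xi|^2\big)+\sum_r\big(\xi^\top\nabla V(x_r)\big)^2.\tag{5}$$

This is $2N$ times the particle Gram entry, averaged over the phase and regularized by $L|\xi|^2$.

The frequency follows the particle separation. For a parameter $\lambda$ and $k\in\mathbb Z$, let

$$S_k=\{k-2\le\log\ell<k+2\},\qquad \omega_k=\sqrt\lambda\,e^{2-k}.$$

Then $\sqrt\lambda\le\omega_k\ell\le e^4\sqrt\lambda$ on $S_k$. Let $\mathsf n_\tau$ be the density of $\mathcal N(0,\tau^2)$.

> **Algorithm 2** (one step from $\mathbf x\in\Omega$, with $m=1$)
> 1. With probability $\frac12$, stay at $\mathbf x$ and end the step.
> 2. Draw $k$ uniformly among the four indices with $\mathbf x\in S_k$, and set $\omega=\omega_k$.
> 3. Draw $\xi\sim\mathcal N(0,I_d)$, $\beta\sim\mathrm{Unif}[0,2\pi)$ and $a\sim\mathcal N(0,\tau(\mathbf x)^2)$. Set $\mathbf x'=\Phi^a\mathbf x$.
> 4. If $\mathbf x'\in S_k$, move there with probability $\min\{1,e^{-N\widehat F(a)}\mathsf n_{\tau(\mathbf x')}(a)/\mathsf n_{\tau(\mathbf x)}(a)\}$. Otherwise stay.

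This is the Metropolis–Hastings rule for the involution $(\mathbf x,a)\mapsto(\Phi^a\mathbf x,-a)$, so it is reversible for $\Pi$. A step uses $O(N)$ values and directional derivatives of $V$. With cached pair distances, it takes $O(Nd+N^2)$ further operations.

## 4 THEORY

### 4.1 Setting

**Assumption 4.1.** *We have $d\ge3$ and $N\ge2$. The potential $V$ is smooth with $|\nabla^2V|_{\rm op}\le L$, and $\gamma\operatorname{Var}_\pi g\le\mathbb E_\pi|\nabla g|^2$ for some $\gamma>0$ and all smooth $g$.*

Set $\kappa=L/\gamma$, which is at least $1$ by the Cramér–Rao inequality. For a sufficiently large universal $C_0$, fix

$$\lambda\ge C_0\log N,\qquad \Lambda=\lambda N^{1+8/(d+2)}.$$

For Algorithm 1, $\lambda$ appears only in the analysis. If $d\ge\log N$ and $\lambda=C_0\log N$, then $\Lambda\le CN\log N$.

Let $P$ be the transition operator of either algorithm, and let $\rho_n$ be the joint law after $n$ steps. In both cases $P$ is self-adjoint and $0\preceq P\preceq I$. Write $\mathcal E(f)=\langle f,(I-P)f\rangle$, and let $\mathrm{gap}$ be the infimum of $\mathcal E(f)/\operatorname{Var}_\Pi f$. For Algorithm 1, $\mathcal E(f)$ is the expected captured term in (3).

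### 4.2 Uniform capture and convergence

**Theorem 4.2 (Uniform capture).** *Under Assumption 4.1, both algorithms satisfy*

$$\mathcal E(f)\ge\alpha\operatorname{Var}_\Pi f\quad\text{for all }f\in L^2(\Pi),\qquad \alpha=\frac{m}{C\kappa d\Lambda}.$$

*Consequently $\chi^2(\rho_n\|\Pi)\le(1-\alpha)^{2n}\chi^2(\rho_0\|\Pi)$.*

The proof is in Appendices B and C. It writes $f=\delta W$, where $W=\nabla\mathcal L^{-1}f$ is the LAWGD direction on configuration space. It then expresses $W$ as an average of lifted Fourier ridge fields whose coefficients depend on the configuration. The cost of this representation grows like $\ell^{-2}$ near collisions. The LAWGD norm controls one derivative of $W$, and a Hardy inequality shows that one derivative pays for this singularity.

An independent initialization typically has $\log\chi^2$ of order $Nd$. Theorem 4.2 then gives a mixing time quadratic in $d$ when $m=1$. The next result removes one factor of $d$.

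**Theorem 4.3 (Cold start).** *Suppose also that $\operatorname{Ent}_\pi(g^2)\le\frac2\gamma\mathbb E_\pi|\nabla g|^2$ for all smooth $g$, and that $\lambda\ge C_0\log(Nd)$. Let $y_0=\log(1+\chi^2(\rho_0\|\Pi))$ and $\varepsilon\in(0,1)$. For both algorithms, $\chi^2(\rho_n\|\Pi)\le\varepsilon$ whenever*

$$n\ge C\Lambda\Big(y_0+\frac{\kappa Nd}{m}\log(2+y_0)+\frac{\kappa d}{m}\log\frac1\varepsilon\Big).$$

For example, let $V$ be $\gamma$-strongly convex with minimizer $x_\star$, and start from independent $\mathcal N(x_\star,I_d/L)$ particles. Then $y_0\le\frac12Nd\log\kappa$. For $d\ge\log N$, Algorithm 2 produces $N$ nearly independent target samples in $\widetilde O(\kappa N^2d)$ steps, with logarithmic dependence on the accuracy.

### 4.3 Sharpness

**Theorem 4.4 (Upper bounds on capture).** *Let $N\ge2$, and let $\pi$ be any log-concave density, with covariance $\Sigma$. Algorithm 1 satisfies the following.*

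- *(a) $\mathrm{gap}\le Cm\log N/(Nd)$.*
- *(b) If $m=1$, then $\displaystyle \mathrm{gap}\le \frac{C\log N}{Nd}\cdot\frac{\operatorname{tr}\Sigma}{d\,|\Sigma|_{\rm op}}$.*
- *(c) If $m=1$, $\pi=\mathcal N(0,I_d)$ and $d\ge4\log(Nd)$, then some permutation-invariant $f$ has $\mathcal E(f)/\operatorname{Var}_\Pi f\le C\log^2(Nd)/(Nd)$.*

*The same bounds hold for any chain that draws a uniform frame and then applies a $\Pi$-reversible kernel preserving its fibers. This includes Algorithm 2.*

Part (a) shows that the dependence on $m$, $N$ and $d$ in Theorem 4.2 is optimal up to $\log^2N$ when $d\ge\log N$. For $m=1$, part (b) shows that the dependence on $\kappa\le d$ is also optimal: take a Gaussian with $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$. Part (c) shows that the factor $N$ persists when particle labels are ignored. The vanishing of the gap as $N\to\infty$ is the quantitative form of the population obstruction.

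### 4.4 Gaussian targets

**Corollary 4.5 (Iterative distribution transfer).** *Let $\pi=\mathcal N(0,I_d)$, $d\ge3$ and $N\ge2$. Run the sorting form of Algorithm 1, with any $m$, from any points with $|x_r|\le R$, where $R\ge1$. Break ties arbitrarily. For $\varepsilon\in(0,1)$, we have $\mathrm{TV}(\rho_n,\Pi)\le\varepsilon$ whenever*

$$n\ge C\,d\,N^{2+8/(d+2)}\log^3(NdR/\varepsilon).$$

Nothing is assumed about the distribution of the data, and the bound has no curse of dimension.

## 5 CONCLUSION

With finitely many particles, random ridge transport can be made exact. In high dimension it then relaxes at the rate of Euclidean subspace descent in $\mathbb R^{Nd}$, up to logarithms. The factor $N$ relative to independent hit-and-run chains is the price of using one invertible map for all particles, so these schemes are not faster samplers than independent chains.

Our results concern sampled maps, and they do not prove convergence of the deterministic Gram iteration (1). The cold-start bound exceeds the relaxation time by a factor of about $N$ when $m=1$, and we do not know whether this is necessary. We also leave open the case $d=2$ and the removal of the factor $N^{8/(d+2)}$ in fixed dimension.

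## REFERENCES

Anonymous. Random subspace descent for probability flows. ICLR submission, 2027.

F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. Preprint, 2024.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. ICLR, 2025.

S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.

S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27, 1999.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261, 2019.

S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. NeurIPS, 2020.

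G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM Journal on Imaging Sciences*, 18, 2025.

F. Draxler et al. On the convergence rate of Gaussianization with random rotations. ICML, 2023.

A. Duncan, N. Nüsken, and L. Szpruch. On the geometry of Stein variational gradient descent. *JMLR*, 24, 2023.

V. Gallego and D. Ríos Insua. Stochastic gradient MCMC with repulsive forces. Preprint, 2018.

Y. He, K. Balasubramanian, S. Banerjee, and P. Ghosal. Finite-particle rates for regularized Stein variational gradient descent. arXiv:2602.05172, 2026.

E. Hess-Childs, D. Slepčev, and L. Xu. Radon–Wasserstein gradient flows for interacting-particle sampling in high dimensions. arXiv:2602.05227, 2026.

M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof, A. Laptev, and J. Tidblom. Many-particle Hardy inequalities. *Journal of the London Mathematical Society*, 77, 2008.

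Y. Kook and S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. Preprint, 2026. (Cited from memory; not used in the proofs.)

J. S. Liu and C. Sabatti. Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika*, 87, 2000.

F. Pitié, A. Kokaram, and R. Dahyot. Automated colour grading using colour distribution transfer. *Computer Vision and Image Understanding*, 107, 2007.

B. Sprungk, S. Weissmann, and J. Zech. Metropolis-adjusted interacting particle sampling. arXiv:2312.13889, 2023.

G. Thurin, C. Boyer, and K. Nadjahi. Convergence rates for distribution matching with sliced optimal transport. COLT, 2026.

J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 34, 1992.

## A TOOLS

We use the following standard facts (Bakry et al., 2014).

- Poincaré and log-Sobolev inequalities pass from $\pi$ to $\Pi$ with the same constant.
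- $C_c^\infty(\mathbb R^{Nd})$ is a core for the self-adjoint operator $\mathcal L$.
- The log-Sobolev inequality gives $\|e^{-t\mathcal L}h\|\le\|h\|_{L^p(\Pi)}$ for $p=1+e^{-2\gamma t}$.
- A polynomial of degree at most $3$ in Gaussian variables has $L^4$ norm at most $3^{3/2}$ times its $L^2$ norm.

We write $\nabla_q$ for the gradient in $x_q$, and $(\nabla J)_{il}=\partial_lJ_i$.

**Lemma A.1 (Integration by parts).** *For a compactly supported Lipschitz field $J$ and function $c$, and for $\xi\in\mathbb R^d$,*

$$\|\delta J\|^2=\int\Big[\operatorname{tr}\big((\nabla J)^2\big)+J^\top\nabla^2\mathbf VJ\Big]d\Pi,\tag{6}$$

$$\|(\xi^\top\nabla V(x_q))\,c\|^2\le2L|\xi|^2\|c\|^2+4\|\xi^\top\nabla_qc\|^2.\tag{7}$$

*Proof.* By mollification we may assume smoothness. The adjoints $\partial_i^*=\partial_i\mathbf V-\partial_i$ satisfy $[\partial_l,\partial_i^*]=\partial_{il}\mathbf V$. Expanding $\|\sum_i\partial_i^*J_i\|^2$ gives Bochner's identity (6). For (7), put $\partial=\xi^\top\nabla_q$. Then

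$$\int(\partial\mathbf V)^2c^2d\Pi=\int\big(c^2\partial^2\mathbf V+2c\,\partial c\,\partial\mathbf V\big)d\Pi\le L|\xi|^2\|c\|^2+\tfrac12\|c\,\partial\mathbf V\|^2+2\|\partial c\|^2.\qquad\square$$

The next lemma uses the ground-state method, as in the many-particle Hardy inequalities of Hoffmann-Ostenhof et al. (2008). Since we need only the closest pair, the dependence on $N$ is mild.

**Lemma A.2 (Hardy inequality for the closest pair).** *For $\phi\in C_c^\infty(\Omega)$,*

$$d^2\|\phi/\ell\|^2\le CN^{8/(d+2)}\big(\|\nabla\phi\|^2+dL\|\phi\|^2\big).$$

*Proof.* Let $p=(d-2)/2\ge d/6$ and $\Psi=\sum|z|^{-p}$, where $z=x_r-x_s$ runs over pairs $r<s$. On configuration space,

$$-\Delta|z|^{-p}=2p^2|z|^{-p-2},\qquad \nabla\mathbf V\cdot\nabla|z|^{-p}=-p|z|^{-p-2}z^\top\big(\nabla V(x_r)-\nabla V(x_s)\big)\ge-pL|z|^{-p}.$$

Put $Z=\sum|z|^{-p-2}\ge\ell^{-p-2}$. Hölder's inequality gives $\Psi\le N^{4/(p+2)}Z^{p/(p+2)}$. Hence

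$$\frac{\mathcal L\Psi}{\Psi}\ge 2p^2\frac Z\Psi-pL\ge2p^2N^{-8/(d+2)}\ell^{-2}-pL.$$

The claim follows from $\int\phi^2\,\Psi^{-1}\mathcal L\Psi\,d\Pi=\int\nabla\Psi\cdot\nabla(\phi^2/\Psi)\,d\Pi\le\|\nabla\phi\|^2$. □

**Lemma A.3 (An Ingham-type bound).** *Let $y_1,\dots,y_N\in\mathbb R^d$ satisfy $|y_r-y_s|^2\ge\lambda$ for $r\ne s$. For $\xi\sim\mathcal N(0,I_d)$ and real polynomials $p_r$ of degree at most $3$,*

$$\mathbb E\Big|\sum_rp_r(\xi)e^{i\xi^\top y_r}\Big|^2\le2\sum_r\mathbb Ep_r(\xi)^2.$$

*The same bound holds with $\sin(\xi^\top y_r+\beta)$ in place of the exponentials, and for vector-valued $p_r$.*

*Proof.* By the Hermite expansion, the projection of $e^{i\xi^\top y}$ onto polynomials of degree at most $6$ has squared norm

$$e^{-|y|^2}\sum_{j\le6}|y|^{2j}/j!\le2^6e^{-|y|^2/2}.$$

Let $\sigma_r^2=\mathbb Ep_r^2$. The product $p_rp_s$ has degree at most $6$ and $L^2$ norm at most $27\sigma_r\sigma_s$. Each off-diagonal term is therefore at most $216e^{-\lambda/4}\sigma_r\sigma_s$ in modulus. Their sum is at most $216Ne^{-\lambda/4}\sum\sigma_r^2\le\sum\sigma_r^2$. For the variants, multiply by $e^{i\beta}$ and take imaginary parts, and sum over coordinates. □

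We now relate ridge fields to the finite moves made by the algorithms. Fix $k$, $\xi\ne0$ and $\beta$, and use (4) and (5) with $\omega=\omega_k$. Let $\mathsf p(\mathbf x,a)$ be the proposal density of $a$ times its acceptance probability, and set

$$\mathcal E_{k,\xi,\beta}(f)=\int_{S_k}\int\big(f(\Phi^a\mathbf x)-f(\mathbf x)\big)^2\mathsf p(\mathbf x,a)\,da\,d\Pi.$$

For Algorithm 2, $\mathcal E=\frac1{16}\sum_k\mathbb E\,\mathcal E_{k,\xi,\beta}$.

**Lemma A.4 (Finite moves).** *Let $c$ be Lipschitz with compact support in $\{|\log\ell-k|\le1\}$, and let $f\in L^2(\Pi)$.*

- *(i) If $f\circ\Phi^a=f$ for all $a$, then $\langle f,\delta(c\mathbf v)\rangle=0$.*
- *(ii) In general, $\langle f,\delta(c\mathbf v)\rangle^2\le C\,\mathcal E_{k,\xi,\beta}(f)\big(\|\delta(c\mathbf v)\|^2+\|c/\tau\|^2\big)$.*

*Proof. Step 1: accepted moves.* Let $D=\mathbf v\cdot\nabla$ and $\psi_r=\omega\xi^\top x_r+\beta$. Put

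$$s=\delta\mathbf v=\sum_r\big[\xi^\top\nabla V(x_r)\sin\psi_r-\omega|\xi|^2\cos\psi_r\big].$$

We have $|D(\xi^\top\nabla V(x_r))|\le L|\xi|^2$ and $|D\psi_r|\le\omega|\xi|^2$. By (5), $|D\tau^{-1}|\le\sqrt NL|\xi|^2\le\frac12\tau^{-2}$. Thus

$$|D\tau|\le\tfrac12,\qquad |Ds|\le NL|\xi|^2+\omega|\xi|^2\sum_r|\xi^\top\nabla V(x_r)|+N\omega^2|\xi|^4\le2\tau^{-2}.\tag{8}$$

Call $(\mathbf x,a)$ *good* if $\mathbf x\in\operatorname{supp}c$, $|a|\le\tau(\mathbf x)$ and $as(\mathbf x)\le1$. Along a good move, $\tau$ stays between $\tau(\mathbf x)/2$ and $3\tau(\mathbf x)/2$. Hence

$$N\widehat F(a)=\int_0^as(\Phi^t\mathbf x)\,dt\le as(\mathbf x)+4a^2\tau(\mathbf x)^{-2}\le5.$$

The field $v$ is $\omega|\xi|^2$-Lipschitz, so $\log\ell$ changes by at most $\omega|\xi|^2\tau\le N^{-1/2}<1$. The move therefore ends in $S_k$. It follows that $\mathsf p(\mathbf x,a)\ge1/(C\tau(\mathbf x))$ on good pairs.

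*Step 2: an averaging identity.* Fix a smooth probability density $\zeta_0$ supported in $[-\frac12,\frac12]$. Let $[u]$ denote $u$ clipped to $[-1,1]$, and define

$$\zeta(a,\mathbf x)=\tau^{-1}\zeta_0\big(a/\tau+\tfrac12[\tau s]\big),\qquad c_a=\zeta(a,\cdot)\,c.$$

Then $\int c_a\,da=c$, and $c_a(\mathbf x)$ vanishes unless $(\mathbf x,a)$ is good. By (8), $|\zeta|\le C\tau^{-1}$ and $|\partial_a\zeta|+|D\zeta|\le C\tau^{-2}$.

For smooth $f$ we have $D(f\circ\Phi^a)=\partial_a(f\circ\Phi^a)$. Integrating by parts in $\mathbf x$ and then in $a$,

$$\int\langle f\circ\Phi^a,\delta(c_a\mathbf v)\rangle\,da=\int\langle\partial_a(f\circ\Phi^a),c_a\rangle\,da=\int\langle f-f\circ\Phi^a,\partial_ac_a\rangle\,da.$$

Therefore

$$\langle f,\delta(c\mathbf v)\rangle=\int\big\langle f-f\circ\Phi^a,\ \delta(c_a\mathbf v)+\partial_ac_a\big\rangle\,da.\tag{9}$$

The integrand has compact support in $(\mathbf x,a)$, so (9) extends to $f\in L^2(\Pi)$ by density. This proves (i).

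Since $\delta(c_a\mathbf v)=\zeta\,\delta(c\mathbf v)-cD\zeta$, the second entry in (9) is at most $C\tau^{-1}(|\delta(c\mathbf v)|+|c|/\tau)$ in modulus. Apply Cauchy–Schwarz for the measure $\tau^{-1}da\,d\Pi$ on good pairs, and use Step 1. This proves (ii). □

## B THE RIDGE DECOMPOSITION

**Proposition B.1.** *Under Assumption 4.1, for both algorithms, every $f\in L^2(\Pi)$ and every field $W\in C_c^\infty(\mathbb R^{Nd};\mathbb R^{Nd})$ satisfy*

$$\langle f,\delta W\rangle^2\le C\Lambda\,\frac dm\,\mathcal E(f)\big(\|\nabla W\|^2+L\|W\|^2\big).\tag{10}$$

*If $\lambda\ge C_0\log(Nd)$, then also*

$$\langle f,\delta W\rangle^2\le C\Lambda\,\mathcal E(f)\Big(\|\nabla W\|^2+\frac{NdL}m\|W\|^2\Big).\tag{11}$$

*Proof.* The complement of $\Omega$ is a finite union of subspaces of codimension $d\ge3$. Cutting $W$ off within distance $\epsilon$ of them changes it by $O(\epsilon^{d-2})$ in squared $H^1$ norm. We may therefore assume that $W$ has compact support in $\Omega$.

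For a field $w=(w_r)_r$, write

$$\mathsf T(w)=\sum_{r,q}(\operatorname{div}_qw_r)^2\le d\,|\nabla w|^2.$$

*Step 1: representation at each scale.* Let $\chi_k=(1-|\log\ell-k|)_+$. These functions sum to one, at most two are nonzero at any point, and $|\nabla\chi_k|\le C\omega_k$. Only finitely many of them meet the support of $W$.

Fix $k$, put $\omega=\omega_k$, and work on $\operatorname{supp}\chi_k$. There the points $\omega x_r$ are $\sqrt\lambda$-separated. Draw $\xi\sim\mathcal N(0,I_d)$ and a uniform phase $\beta$, and set $K(\mathbf x)=2\mathbb E[\mathbf v\mathbf v^\top]$. The blocks of $K$ are

$$K_{rs}=\mathbb E\big[\xi\xi^\top\cos(\xi^\top y)\big]=(I_d-yy^\top)e^{-|y|^2/2},\qquad y=\omega(x_r-x_s).$$

Thus $K_{rr}=I_d$, and $|K-I|_{\rm op}\le CNe^{-\lambda/4}\le e^{-\lambda/8}\le\frac12$. Define

$$w=K^{-1}\chi_kW,\qquad c=2\,\mathbf v\cdot w,$$

extended by zero. Then

$$\mathbb E[c\,\mathbf v]=Kw=\chi_kW.\tag{12}$$

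For fixed $u\in\mathbb R^d$, the Jacobian of $y\mapsto(I_d-yy^\top)e^{-|y|^2/2}u$ has Frobenius norm at most $C\sqrt d\,e^{-|y|^2/4}|u|$. Differentiate $Kw=\chi_kW$, sum over the off-diagonal blocks, and use $N^2e^{-\lambda/4}\le1$. This gives

$$|\nabla w-\chi_kK^{-1}\nabla W|\le C\sqrt d\,\omega|W|.$$

Since $|K^{-1}-I|_{\rm op}\le2e^{-\lambda/8}$, we obtain $|w|\le2|W|$ and

$$|\nabla w|^2\le C\big(|\nabla W|^2+d\omega^2|W|^2\big),\qquad \mathsf T(w)\le C\big(\mathsf T(W)+de^{-\lambda/4}|\nabla W|^2+d^2\omega^2|W|^2\big).\tag{13}$$

*Step 2: duality.* Draw a uniform frame $\Theta$. Set $\xi_j=R_j\theta_j$, where the $R_j$ are independent with the chi distribution on $d$ degrees of freedom. Each $\xi_j$ is then standard Gaussian. With independent uniform phases, form $\mathbf v_j$ and $c_j$ as in Step 1, and let

$$J_k=\frac1m\sum_jc_j\mathbf v_j.$$

By (12), $\delta W=\sum_k\mathbb E\,\delta J_k$. Differentiation under the expectation is allowed because $J_k$ and $\nabla J_k$ are bounded by polynomials in the $R_j$.

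Let $\mathbf P$ apply $\Theta\Theta^\top$ to each particle. Since $\mathbf P\nabla J_k=\nabla J_k$,

$$\operatorname{tr}\big((\nabla J_k)^2\big)=\operatorname{tr}\big((\nabla J_k\mathbf P)^2\big)\le|\nabla J_k\mathbf P|^2.$$

The $m$ summands of $J_k$ take values in fixed, mutually orthogonal subspaces. Moreover $|\mathbf v_j|^2\le N|\xi_j|^2$ and $|\nabla\mathbf v_j|^2\le N\omega^2|\xi_j|^4$. Writing $(\xi,c)=(\xi_1,c_1)$, identity (6) gives

$$\mathbb E\|\delta J_k\|^2\le\frac{2N}mQ_k,\qquad Q_k=\int\mathbb E\Big[|\xi|^2|\mathbf P\nabla c|^2+\big(\omega^2|\xi|^4+L|\xi|^2\big)c^2\Big]d\Pi.\tag{14}$$

For Algorithm 1, the flow of each $\mathbf v_j$ preserves the fibers of $\Theta$. Lemma A.4(i) gives $\langle P_\Theta f,\delta J_k\rangle=0$, so

$$\langle f,\delta W\rangle=\mathbb E\Big\langle f-P_\Theta f,\ \sum_k\delta J_k\Big\rangle.$$

At almost every point, at most two terms of the sum are nonzero. Cauchy–Schwarz and (14) yield

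$$\langle f,\delta W\rangle^2\le\frac{CN}m\,\mathcal E(f)\sum_kQ_k.\tag{15}$$

For Algorithm 2 we have $m=1$, so $|\xi|^2|\mathbf P\nabla c|^2=\sum_q(\xi^\top\nabla_qc)^2$. Then (5) and (7) give $\mathbb E\|c/\tau\|^2\le4NQ_k$. Lemma A.4(ii), the bound (14), and Cauchy–Schwarz over $(k,\xi,\beta)$ give (15) again.

*Step 3: the cost at one scale.* Fix $\mathbf x$, and write $\psi_r=\omega\xi^\top x_r+\beta$ and $H_{rq}=\partial w_r/\partial x_q$. Then

$$c=2\sum_r(\xi^\top w_r)\sin\psi_r,\qquad \nabla_qc=2\sum_rH_{rq}^\top\xi\,\sin\psi_r+2\omega\,\xi\,(\xi^\top w_q)\cos\psi_q.$$

Given $\xi$ and $\beta$, the mean of $\Theta\Theta^\top$ is

$$\theta_1\theta_1^\top+\tfrac{m-1}{d-1}(I_d-\theta_1\theta_1^\top)\preceq\theta_1\theta_1^\top+\tfrac mdI_d.$$

Hence

$$\mathbb E\big[|\xi|^2|\mathbf P\nabla c|^2\big]\le\sum_q\mathbb E\Big[(\xi^\top\nabla_qc)^2+\frac md|\xi|^2|\nabla_qc|^2\Big].$$

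Apply Lemma A.3 to the sums over $r$. For $\nabla_qc$, use the polynomials $\xi^\top H_{rq}\xi$ and $\xi\otimes H_{rq}^\top\xi$. For $c$, use $|\xi|^2\xi^\top w_r$ and $(\xi^\top w_r)\xi$. The required Gaussian moments are

$$\mathbb E(\xi^\top H\xi)^2\le(\operatorname{tr}H)^2+2|H|^2,\qquad \mathbb E|\xi|^2(\xi^\top u)^2=(d+2)|u|^2,\qquad \mathbb E|\xi|^4(\xi^\top u)^2=(d+2)(d+4)|u|^2.$$

The last formula also bounds the cosine term of $\nabla_qc$. Altogether,

$$Q_k\le C\int\Big[m|\nabla w|^2+\mathsf T(w)+(d^2\omega^2+dL)|w|^2\Big]d\Pi.$$

*Step 4: summing the scales.* Insert (13), and use $m\le d$ and $\omega_k^2\le C\lambda/\ell^2$. The supports of the $\chi_k$ have bounded overlap, so

$$\sum_kQ_k\le C\Big[(m+de^{-\lambda/4})\|\nabla W\|^2+\int\mathsf T(W)\,d\Pi+\lambda d^2\|W/\ell\|^2+dL\|W\|^2\Big].$$

Apply Lemma A.2 to each coordinate of $W$. This gives

$$\frac Nm\sum_kQ_k\le C\Lambda\Big[\Big(1+\frac dme^{-\lambda/4}\Big)\|\nabla W\|^2+\frac1m\int\mathsf T(W)\,d\Pi+\frac{dL}m\|W\|^2\Big].\tag{16}$$

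With $\mathsf T(W)\le d|\nabla W|^2$, the bounds (15) and (16) prove (10).

For (11), we have $de^{-\lambda/4}\le1$, and we estimate $\mathsf T(W)$ differently. Write

$$\operatorname{div}_qW_r=\nabla V(x_q)\cdot W_r-\delta J,$$

where $J$ has $W_r$ in block $q$ and zeros elsewhere. Bound $\|\delta J\|$ by (6). Bound the first term by (7), summed over coordinate vectors $\xi$ and over the coordinates of $W_r$. We get

$$\|\operatorname{div}_qW_r\|^2\le10\|\nabla_qW_r\|^2+6dL\|W_r\|^2.$$

Thus $\int\mathsf T(W)\,d\Pi\le10\|\nabla W\|^2+6NdL\|W\|^2$, and (11) follows from (15) and (16). □

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.2

For $g\in C_c^\infty(\mathbb R^{Nd})$, identity (6) and the Poincaré inequality give

$$\|\nabla^2g\|^2\le\|\mathcal Lg\|^2+L\|\nabla g\|^2,\qquad \|\nabla g\|^2\le\gamma^{-1}\|\mathcal Lg\|^2.\tag{17}$$

Taking $W=\nabla g$ in (10), we obtain

$$\langle f,\mathcal Lg\rangle^2\le\frac{C\kappa d\Lambda}m\,\mathcal E(f)\,\|\mathcal Lg\|^2.$$

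Because $\mathcal L$ has a spectral gap and $C_c^\infty$ is a core, the functions $\mathcal Lg$ are dense among the mean-zero functions. Letting $\mathcal Lg\to f-\mathbb E_\Pi f$ proves the capture bound. Hence $0\preceq P\preceq(1-\alpha)I$ on mean-zero functions. The density error at step $n$ is $P^nf_0$, which gives the $\chi^2$ bound. □

### C.2 Proof of Theorem 4.3

Let $M=NdL/m\ge L$. By (11) and (17),

$$\langle f,\mathcal Lg\rangle^2\le C\Lambda\,\mathcal E(f)\,\langle\mathcal Lg,(\mathcal L+M)g\rangle.$$

This extends from the core to the domain of $\mathcal L$. Choosing $g=(\mathcal L+M)^{-1}f$ gives $\langle f,\mathcal L(\mathcal L+M)^{-1}f\rangle\le C\Lambda\,\mathcal E(f)$. Since $1-e^{-2u}\le3u/(1+u)$ for $u\ge0$, the spectral theorem yields

$$\|f\|^2-\|e^{-\mathcal L/M}f\|^2\le C\Lambda\,\mathcal E(f).\tag{18}$$

Let $h_n=d\rho_n/d\Pi$ and $y_n=\log\|h_n\|^2$. Hypercontractivity, followed by interpolation between $L^1$ and $L^2$, gives

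$$\|e^{-\mathcal L/M}h_n\|\le\|h_n\|^{1-\vartheta},\qquad \vartheta=\tanh(\gamma/M)\ge\frac m{2\kappa Nd}.$$

Also $\|h_{n+1}\|^2\le\langle h_n,Ph_n\rangle=\|h_n\|^2-\mathcal E(h_n)$. Combining these bounds with (18),

$$y_{n+1}\le y_n-\frac{1-e^{-\vartheta y_n}}{C\Lambda}\le y_n-\frac{\min(1,\vartheta y_n)}{2C\Lambda}.$$

So $y_n\le1$ after $C\Lambda\big(y_0+\vartheta^{-1}\log(2+y_0)\big)$ steps. At that point $\chi^2\le e-1$, and Theorem 4.2 completes the proof. □

### C.3 Proof of Theorem 4.4

We first record a known bound on order statistics (see Bobkov & Ledoux, 2019). If $T_1,\dots,T_N$ are independent draws from a log-concave law on $\mathbb R$ with variance $\sigma^2$, then

$$\sum_i\operatorname{Var}T_{(i)}\le C\sigma^2\log N.\tag{19}$$

Indeed, the density at the $u$-quantile is at least $\min(u,1-u)/(\sqrt3\sigma)$ (Bobkov, 1999). The law is therefore an increasing $C\sigma$-Lipschitz image of the logistic law. The $i$-th logistic order statistic has variance

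$$\sum_{j\ge i}j^{-2}+\sum_{j\ge N+1-i}j^{-2}\le\frac2i+\frac2{N+1-i},$$

and summing over $i$ gives (19).

*Parts (a) and (b).* Let $\mathbf X\sim\Pi$ and $f_e(\mathbf x)=e^\top x_1$ for a unit vector $e$. Given $\Theta$, predict $\theta_j^\top X_1$ by the mean of the order statistic with the same rank. This prediction depends only on the fiber. By exchangeability and (19), its error $\epsilon_j$ satisfies

$$\mathbb E[\epsilon_j^2\mid\Theta]\le C\,\theta_j^\top\Sigma\theta_j\,\frac{\log N}N.$$

Conditional expectation is the best predictor, so $\mathcal E(f_e)\le\mathbb E\big(\sum_j\epsilon_j\,e^\top\theta_j\big)^2$. Summing over an orthonormal basis,

$$\mathrm{gap}\cdot\operatorname{tr}\Sigma\le\sum_j\mathbb E\epsilon_j^2\le\frac{Cm\log N}{Nd}\operatorname{tr}\Sigma.$$

This proves (a). For (b), take $e$ to be a top eigenvector of $\Sigma$, and use $\mathbb E[(e^\top\theta)^2\,\theta^\top\Sigma\theta]\le3\operatorname{tr}\Sigma/d^2$.

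*Part (c).* Let $f=\sum_r\phi(x_r)$, where $\phi(x)=\sin(\omega e^\top x)$ and $\omega^2=2\log(Nd)$. Then $\operatorname{Var}_\Pi f\ge N/4$. One stationary step changes $f$ by

$$\sum_i\big[\phi(Y_i+T'_{(i)}\theta)-\phi(Y_i+T_{(i)}\theta)\big].$$

Here $T$ and $T'$ are independent standard Gaussian samples, and the $Y_i$ are independent standard Gaussians in $\theta^\perp$, independent of both samples.

Given $(\theta,T,T')$, the summands are independent, with variances at most $\omega^2(e^\top\theta)^2(T'_{(i)}-T_{(i)})^2$. Their means add up to $\sum_r[\bar\phi(T'_r)-\bar\phi(T_r)]$, where $\bar\phi(t)=\mathbb E\phi(Y_1+t\theta)$ satisfies $\bar\phi^2\le e^{-\omega^2(1-(e^\top\theta)^2)}$. The Dirichlet form is half the expected squared change. Using (19) and $\mathbb P\big((e^\top\theta)^2>\frac12\big)\le2e^{-d/4}$,

$$\mathcal E(f)\le\frac{C\omega^2\log N}d+N\big(e^{-\omega^2/2}+2e^{-d/4}\big)\le\frac{C\log^2(Nd)}d.$$

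*Other chains.* A move within a fiber changes $f$ and $f-P_\Theta f$ by the same amount. If the move preserves $\Pi$, half its expected squared change is at most $2\|f-P_\Theta f\|^2$. The Dirichlet form of such a chain is therefore at most twice that of Algorithm 1. □

### C.4 Proof of Corollary 4.5

Let $n_0=\lceil(d/m)\log(4dR^2/\varepsilon)\rceil$, and let $A$ be the ordered product of the first $n_0$ matrices $I_d-\Theta\Theta^\top$. Then $\mathbb E|A|^2=d(1-m/d)^{n_0}$. By Markov's inequality, $|A|^2\le1/(2R^2)$ with probability at least $1-\varepsilon/2$. Condition on a sequence of frames with this property.

Each step has the form $x_r\leftarrow(I_d-\Theta\Theta^\top)x_r+\Theta T_r$. Given the past, the density of $(T_r)_r$ is at most $(N!)^m$ times the standard Gaussian density on $\mathbb R^{Nm}$. The conditional law at time $n_0$ is thus at most $(N!)^{mn_0}$ times the law obtained without sorting, which is

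$$\bigotimes_r\mathcal N(Ax_r,I_d-B),\qquad B=AA^\top.$$

For each factor, a Gaussian integral gives

$$\log(1+\chi^2)=-\tfrac12\log\det(I_d-B^2)+(Ax_r)^\top(I_d+B)^{-1}Ax_r\le2.$$

Hence the conditional joint law satisfies

$$\log(1+\chi^2)\le2mn_0\log N!+2N\le CNd\log^2(NdR/\varepsilon).$$

Apply Theorem 4.3 from time $n_0$, with $\kappa=1$, $\lambda=C_0\log(Nd)$ and accuracy $\varepsilon^2$. After the stated number of steps, the conditional law is within $\varepsilon/2$ of $\Pi$ in total variation. The excluded frames contribute at most another $\varepsilon/2$. □
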